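\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Stochastic Mirror Descent with Verified Runs\\ for Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Mirror Descent (MD) for non-smooth convex problems with a functional constraint, when the subgradients are stochastic and the constraint values are exact. Known guarantees at confidence $1-\delta$ take $O(\e^{-2}\ln(1/\delta))$ oracle calls, even for a noiseless objective. We show that a run of MD can be verified at a cost proportional to its length. For a noiseless objective this lowers the average number of calls to $O(\e^{-2}+\ln^5(1/\delta))$ in a Euclidean norm, and to $O(\e^{-2}(1+\ln(1/\delta)/\ln(1/\e)))$ in any norm. We prove a lower bound matching the second estimate. For a noisy objective, expected error $\e$ with sure $\e$-feasibility takes $O(\e^{-2})$ calls, with no logarithm. The leading terms depend on the observed subgradient norms rather than on their global bound.
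\end{abstract}

\section{Introduction}

In very large convex problems a subgradient is often replaced by a cheap random estimate, while the constraint can still be evaluated exactly. The standard tool in this setting is Mirror Descent (MD) \cite{NY} with Polyak's switching rule \cite{Polyak}. It follows the objective at nearly feasible points (productive steps) and the constraint elsewhere.

Bayandina \cite{B17} proposed a version with adaptive stepsizes and an adaptive stopping rule. Her main theorem asserts that
\begin{equation}\label{goal}
\E f(\bar x)-f(x_*)\le\e,\qquad g(\bar x)\le\e
\end{equation}
after $\E\lceil 4M^2R^2/\e^2\rceil$ oracle calls on average, where $R$ is the size of the domain and $M^2$ is the mean square of the observed subgradient norms. See also \cite[Theorem~6]{BDGST} and \cite{Alk}. The proof treats the noise as centered given the number of productive steps. This is not so, and the assertion fails as stated (Remark~1). Fixed stepsizes do not repair it (Remark~2).

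Let $H$ bound the stochastic subgradients and put $\Lambda=HR/\e$. The best valid results that we know for this oracle are large deviation bounds with $O(\Lambda^2\ln(1/\delta))$ calls \cite{BDGST,BGGM,TG}. They yield (\ref{goal}) with $O(\Lambda^2\ln\Lambda)$ calls. The bound in expectation of \cite[Section~2.3]{LZ} is stated for exact subgradients of the constraint. Nearly optimal rates under the weaker feedback of stochastic constraints are given in \cite{YLL}. Exact values have been used to select the best of $O(\ln(1/\delta))$ runs \cite{DGL}, which again multiplies the cost by $\ln(1/\delta)$.

We show that the noise in the constraint does not require this factor. Our method always returns an $\e$-feasible point and needs no Slater condition. Its average number of calls is bounded as follows.
\begin{itemize}
\item In any norm, (\ref{goal}) takes $O(\E[M^2]R^2/\e^2+\Lambda^{3/2})$ calls. This is at most $O(\Lambda^2)$.
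\item In any norm, with exact subgradients of $f$, accuracy $\e$ with probability $1-\delta$ takes $O(\Lambda^2(1+\ln(1/\delta)/\ln\Lambda))$ calls. On the simplex no method does better for $e^{-1/\e}\le\delta\le\e$.
\item In a Euclidean norm the same guarantee takes $O(\Lambda^2+\ln^5(1/\delta))$ calls. A failure probability as small as $\exp(-\Lambda^{2/5})$ thus costs only a constant factor.
\end{itemize}
The last two bounds also have adaptive forms. Noise of size $\sigma$ in the subgradients of $f$ adds the usual term $\sigma^2R^2\ln(1/\delta)/\e^2$ to them.

The new ingredient is a test applied after the run. If the run has gone wrong, its constraint cuts pass close to $x_*$ on average. At any point with this property, the accumulated noise can be measured from a small subsample of exact values. A few such points approximate all the others well enough.

Checking a run afterwards goes back at least to \cite{LNS}. Bounding noise through an auxiliary MD sequence is taken from \cite{NJLS,RS}. That the cost of confidence depends on the variance in a single direction is familiar from mean estimation \cite{LM}. Our stepsizes are a running-average version of the deterministic rule $\e/M_k^2$ in \cite{BDGST}.

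Section II fixes the setting. Section III presents the method, its analysis and the lower bound. Section IV contains examples and limitations.

\section{Preliminaries and Problem Statement}

Let $E$ be a space of dimension $n$ with a norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm. Let $\X\subset E$ be convex and compact. After passing to its affine hull, we may assume that it has interior points. For convex $f,g:\X\to\mathbb R$ we consider the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in\X}\qquad\text{s.t.}\quad g(x)\le0,
\end{equation}
with a solution $x_*$ and optimal value $f_*$.

One oracle call at $x\in\X$ draws a fresh independent copy of a random variable $\xi$ and returns $\nabla f(x,\xi)$, $\nabla g(x,\xi)$ and $g(x)$. We assume that
\begin{gather*}
\E\nabla f(x,\xi)=\nabla f(x)\in\partial f(x),\qquad
\E\nabla g(x,\xi)=\nabla g(x)\in\partial g(x),\\
\|\nabla f(x,\xi)\|_*\le H,\qquad\|\nabla g(x,\xi)\|_*\le H,
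\end{gather*}
where $H$ is known but may be crude. Some such knowledge is necessary (Remark~1). In particular, $f$ and $g$ are $H$-Lipschitz.

Let $d$ be a distance generating function on $\X$ that is $1$-strongly convex for $\|\cdot\|$, with Bregman divergence $V$. Put
$$x^1=\arg\min_{\X}d,\qquad
\mathrm{Mirr}_x(q)=\arg\min_{u\in\X}\{\ip qu+V(x,u)\}.$$
We are given $R$ with $\sup_{u\in\X}V(x^1,u)\le R^2$. This is weaker than the bound on all $V(x,u)$ used in \cite{B17}, and it allows the entropy on the simplex. We assume $\Lambda=HR/\e\ge3$.

For any $q_k\in E^*$, the points $u^1=x^1$, $u^{k+1}=\mathrm{Mirr}_{u^k}(q_k)$ satisfy the standard inequality \cite{NJLS}
\begin{equation}\label{regret}
\sum_k\ip{q_k}{u^k-u}\le R^2+\frac12\sum_k\|q_k\|_*^2\qquad(u\in\X).
\end{equation}

The letters $C,c$ denote positive absolute constants that may change from line to line. Besides Bernstein's inequality and the symmetrization and contraction principles \cite{LT}, we use two results.

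\emph{Sudakov's inequality} \cite{LT}. If $G_1,\dots,G_s$ are centered and jointly Gaussian, and $\E(G_i-G_j)^2\ge\rho^2$ for $i\ne j$, then $\rho\sqrt{\ln s}\le C\,\E\max_iG_i$.

\emph{Talagrand's inequality}, in the form of \cite{KR}. Let $X_k(u)$ be independent centered continuous processes on a compact set, with $|X_k(u)|\le B$ and $\sum_k\E X_k(u)^2\le v$ for all $u$. Then $S=\sup_u|\sum_kX_k(u)|$ is at most $C(\E S+\sqrt{vL}+BL)$ with probability at least $1-e^{-L}$.

\section{Stochastic Mirror Descent with Verification}

Replacing $\|\cdot\|$ by $\|\cdot\|/R$ and $d$ by $d/R^2$ multiplies all dual norms by $R$. We therefore describe and analyze the method with $R=1$. Then $\|x-x^1\|^2\le2$ and $\|x-x'\|^2\le8$ for $x,x'\in\X$.

The inputs are $\e$, $\delta\in(0,1/2]$, $\sigma\in[0,2H]$ and an integer $s\ge3$. The method has two variants.
\begin{itemize}
\item In the \emph{general} variant, put $\omega=\ln s$ and $\Y=\X$.
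\item In the \emph{Euclidean} variant, available when the norm is Euclidean, put $\omega=s$ and let $\Y$ be the ball of radius $9$ around $x^1$.
\end{itemize}
In both, $\Y$ has diameter at most $D=18$, and (\ref{regret}) holds on $\Y$ with $D^2$ in place of $R^2$. On the ball one uses projected gradient steps for this. Put
\begin{gather*}
L=\ln\frac{14}\delta,\qquad\Gamma=1+\frac L\omega,\qquad\nu=\frac{\sigma^2L}\Gamma,\qquad\beta=\frac{C_1}{s^2},\qquad T=\frac{C_3\sqrt\Gamma}\e,\\
S_0=36D^2H^2s^4L,\qquad\tau=\frac1{9TH},\qquad K_0=12T^2(H^2+\nu)+5T\sqrt{S_0}.
\end{gather*}
The absolute constants $C_1$, $C_2$ (used in the test below) and $C_3\ge60$ are fixed in the proofs, in this order.

The query points are slightly perturbed so that finite differences of $g$ are accurate. Choose a basis $e_1,\dots,e_n$ with $\Y-\Y\subset\mathrm{conv}\{\pm e_i\}$. In these coordinates choose a cube $z^0+[-2r,2r]^n\subset\X$. Put
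$$H'=H\max_i\|e_i\|,\qquad
t=\tau r\min\Big\{1,\frac{e^{-L}}{3sTK_0^2nH'}\Big\}.$$

\begin{algorithm}[H]
\caption{Adaptive Stochastic Mirror Descent with Verification}\label{alg}
\begin{algorithmic}[1]
\Repeat\Comment{one round, started afresh from $x^1$}
 \State $I,J\gets\emptyset$;\quad $S_I,S_J\gets S_0$;\quad $k\gets0$
 \Repeat\Comment{the run}
  \State $k\gets k+1$
  \State $y^k\gets(1-\tau)x^k+\tau z^k$, with $z^k$ uniform in $z^0+[-r,r]^n$
  \If{$g(y^k)\le\e/2$}
   \State add $k$ to $I$;\quad $h_k\gets|I|/(TS_I)$;\quad $G_k\gets\nabla f(y^k,\xi^k)$
   \State $S_I\gets S_I+\|G_k\|_*^2+\nu$
  \Else
   \State add $k$ to $J$;\quad $h_k\gets|J|/(TS_J)$;\quad $G_k\gets\nabla g(y^k,\xi^k)$
   \State $S_J\gets S_J+\|G_k\|_*^2$
  \EndIf
  \State $p_k\gets h_kG_k$;\quad $x^{k+1}\gets\mathrm{Mirr}_{x^k}(p_k)$
 \Until{$h_1+\dots+h_k\ge T$}
\Until{$I\ne\emptyset$ and the test below accepts}
\State\Return $\bar x=\sum_{k\in I}h_ky^k\big/\sum_{k\in I}h_k$
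\end{algorithmic}
\end{algorithm}

The test accepts at once if $J=\emptyset$. Otherwise it has three steps, which use the seminorm $|v|_p=(\sum_{k\in J}\ip{p_k}v^2)^{1/2}$.

\emph{Step 1: screening.} For each $k\in J$, draw two fresh stochastic subgradients of $g$ at $y^k$. Multiply them by $h_k$ and call the results $p_k',p_k''$. Put
$$\hat Q(u)=\sum_{k\in J}\ip{p_k'}{y^k-u}\ip{p_k''}{y^k-u},\qquad
U=\{u\in\X:\hat Q(u)\le2\beta\}.$$
Accept if $U=\emptyset$.

\emph{Step 2: the probe set.} Take any $u^0\in U$. In the general variant, start from $\cP=\{u^0\}$ and, $s-1$ times, add a point of $U$ farthest from $\cP$ in $|\cdot|_p$. In the Euclidean variant, form
$$W(v)=\|v\|^2+\beta^{-1}\sum_{k\in J}\ip{p_k'}v\ip{p_k''}v,$$
and reject unless $W(v)\ge\|v\|^2/2$ for all $v$. Diagonalize $|\cdot|_p^2$ in a $W$-orthonormal basis. Let $F$ be the span of the $\min\{s-1,n\}$ basis vectors with the largest eigenvalues, and put
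$$\cP=\{u^0+v:\ v\in F,\ W(v)\le24\}.$$
Since $\sqrt2+\sqrt{48}<9$, in both variants $\cP$ is a compact subset of $\Y$ of affine dimension less than $s$.

\emph{Step 3: probing.} Choose an affine basis of the affine hull of $\cP$, consisting of points of $\cP$ that span a simplex of maximal volume. Draw $m=\lceil|J|/s\rceil$ independent uniform indices $k_1,\dots,k_m\in J$. For each drawn index $k$ and each basis point $u$, compute
$$\tilde\ell_k(u)=\frac{h_k}t\big[g(y^k)-g(y^k+t(u-y^k))\big].$$
These queries lie in $\X$ because $t\le\tau r$. Extend $\tilde\ell_k$ affinely to $\cP$ and put
$$\hat Z(u)=\frac{|J|}m\sum_{j=1}^m\tilde\ell_{k_j}(u)-\sum_{k\in J}\ip{p_k}{y^k-u}.$$
Accept if and only if $\max_{\cP}\hat Z\le C_2$. All choices in the test are made by fixed measurable rules.

The lemmas below concern a single round. Let $K$ be the length of its run, and write
$$M_k=\|G_k\|_*,\qquad M^2=\frac1K\sum_{k=1}^KM_k^2,\qquad T_I=\sum_{k\in I}h_k,\qquad b=\frac1{2Ds^2\sqrt L}.$$
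We begin with the stepsizes.

\begin{lemma}\label{steps}
Every run satisfies $\sum_kh_k\le3T$, $h_kH\le b$, and
\begin{gather}
\sum_{k\in I}h_k^2(M_k^2+\nu)\le\frac{4T_I}T,\qquad\sum_{k=1}^K\|p_k\|_*^2\le12,\label{energy}\\
K\le12T^2(M^2+\nu)+5T\sqrt{S_0}\le K_0.\label{length}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Consider one of the classes $I,J$. Let $S_j=S_{j-1}+\alpha_j$ be its accumulator after $j$ of its steps. Its $j$th stepsize is $\eta_j=j/(TS_{j-1})$. We have $\eta_1\le T$ and $\eta_j\le2\eta_{j-1}$. Before any step the stepsizes sum to less than $T$, so after it they sum to at most $3T$.

Since $\alpha_j\le S_0$, we have $S_j\le2S_{j-1}$. Summation by parts gives
$$\sum_j\eta_j^2\alpha_j\le\frac2{T^2}\sum_jj^2\Big(\frac1{S_{j-1}}-\frac1{S_j}\Big)
\le\frac2{T^2}\sum_j\frac{2j-1}{S_{j-1}}\le\frac4T\sum_j\eta_j .$$
Applied to both classes, this proves (\ref{energy}).

Next, $j^2/(2TS_{j-1})\le\eta_1+\dots+\eta_j\le3T$, so $j^2\le6T^2S_{j-1}$. Hence $\eta_jH\le3H/\sqrt{S_0}=b$. Also, after any $k$ steps,
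$$k^2\le2|I|^2+2|J|^2\le12T^2\Big(2S_0+k\nu+\sum_{i\le k}M_i^2\Big).$$
Solving this quadratic inequality shows that the run stops and that (\ref{length}) holds.
\end{IEEEproof}

Let $\mathcal F_k$ be generated by everything drawn before $\xi^k$, including $z^k$. The point $y^k$, the class of $k$ and $h_k$ are $\mathcal F_k$-measurable. Put $p_k=0$ for $k>K$, and define $a_k=\E[p_k|\mathcal F_k]$ and $\mu_k=\E[\|p_k\|_*^2|\mathcal F_k]$. In what follows, $B_1,\dots,B_6$ are exceptional events, \emph{each of probability at most $e^{-L}$}.

\begin{lemma}\label{mart}
(a) Let $v_k$ be $\mathcal F_k$-measurable with $\|v_k\|\le D$. Let $0<\lambda\le s^2\sqrt L$ and $\alpha>0$. With probability at least $1-e^{-\alpha}$,
$$\sum_k\ip{a_k-p_k}{v_k}\le\lambda\sum_k\ip{p_k}{v_k}^2+\frac\alpha\lambda .$$

(b) Outside an event $B_1$, we have $\sum_k\mu_k\le25$.

(c) For any filtration, let $q_k$ be finitely many martingale differences with $\E\sum_k\|q_k\|_*^2\le A$, and let $w^k\in\Y$ be predictable. Then
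$$\E\sup_{u\in\Y}\Big|\sum_k\ip{q_k}{w^k-u}\Big|\le3D^2+2A.$$
\end{lemma}
\begin{IEEEproof}
(a) Put $\zeta_k=-\lambda\ip{p_k}{v_k}$, so that $|\zeta_k|\le1/2$. The inequality $e^{\zeta-\zeta^2}\le1+\zeta$ for $\zeta\ge-1/2$ \cite{CMS} shows that $\exp\sum_k(\zeta_k-\zeta_k^2-\E[\zeta_k|\mathcal F_k])$ has mean at most one. Apply Markov's inequality.

(b) Similarly, $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$ shows that $\exp(b^{-2}\sum_k(\mu_k/2-\|p_k\|_*^2))$ has mean at most one. So $\sum_k\mu_k\le24+2b^2L\le25$ with probability at least $1-e^{-L}$.

(c) Let $u^k$ be the MD sequence on $\Y$ driven by $q_k$. By (\ref{regret}), for all $u\in\Y$,
$$\sum_k\ip{q_k}{w^k-u}\le\Big|\sum_k\ip{q_k}{w^k-u^k}\Big|+D^2+\frac12\sum_k\|q_k\|_*^2.$$
The first sum on the right is a martingale, so its mean absolute value is at most $D\sqrt A\le(D^2+A)/2$. Add the same estimate for $-q_k$.
\end{IEEEproof}

For $k\in J$ put $\ell_k(u)=\ip{a_k}{y^k-u}$, and define
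$$Q(u)=\sum_{k\in J}\ell_k(u)^2,\qquad
Z(u)=\sum_{k\in J}\ip{a_k-p_k}{y^k-u},\qquad
Z_f=\sum_{k\in I}\ip{a_k-p_k}{y^k-x_*}.$$
The test estimates $Q$ by $\hat Q$ and $Z$ by $\hat Z$. The next lemma shows that the constraint noise enters only through $Z(x_*)$, and that it suffices to know $Z$ at a point close to $x_*$ in $|\cdot|_p$. Terms with the factor $T_I$ are read as zero when $I=\emptyset$.

\begin{lemma}\label{basic}
We have $\ell_k(x_*)\ge\e h_k/2$ for $k\in J$, and
\begin{gather}
T_I(f(\bar x)-f_*)+\sum_{k\in J}\ell_k(x_*)\le8+Z(x_*)+Z_f,\label{b1}\\
T_I(f(\bar x)-f_*-\e/2)\le8+Z(x_*)+Z_f-\e T/2.\label{b2}
\end{gather}
Outside $B_1$ and an event $B_2$, simultaneously for all $u\in\Y$,
\begin{equation}\label{offset}
Z(x_*)\le Z(u)+\sqrt{L\omega}\,|u-x_*|_p^2+\sqrt{L/\omega}+D^2+73.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $k\in J$, convexity gives $\ell_k(x_*)\ge h_k(g(y^k)-g(x_*))\ge\e h_k/2$. By (\ref{regret}) and (\ref{energy}), $\sum_k\ip{p_k}{x^k-x_*}\le7$. Replacing $x^k$ by $y^k$ adds at most $3TH\cdot3\tau=1$. Convexity of $f$ now gives (\ref{b1}). Since $\sum_{k\in J}h_k\ge T-T_I$, (\ref{b2}) follows.

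Let $\lambda=\sqrt{L\omega}$. For $k\in J$ consider the convex function
$$\varphi_k(u)=\lambda\ip{p_k}{u-x_*}^2-\ip{a_k-p_k}{u-x_*},$$
and put $\varphi_k=0$ for other $k$. Its gradient on $\Y$ has norm at most $2\|p_k\|_*+\|a_k\|_*$. Outside $B_1$, the squares of these bounds sum to at most $8\cdot12+2\cdot25=146$.

Let $u^k$ be the MD sequence on $\Y$ driven by $\nabla\varphi_k(u^k)$. Then $u^k$ is $\mathcal F_k$-measurable, and outside $B_1$
$$-\sum_k\varphi_k(u)\le-\sum_k\varphi_k(u^k)+D^2+73\qquad(u\in\Y).$$
By Lemma~\ref{mart}(a), $-\sum_k\varphi_k(u^k)\le L/\lambda$ outside an event $B_2$. Finally, $-\sum_k\varphi_k(u)=Z(x_*)-Z(u)-\lambda|u-x_*|_p^2$.
\end{IEEEproof}

We now show that the probe set contains such a point whenever one is needed.

\begin{lemma}\label{screen}
If $C_1$ is large enough, the following hold outside $B_1$ and two events $B_3,B_4$, whenever $J\ne\emptyset$.

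(a) If $I\neq\emptyset$ and $f(\bar x)\ge f_*$, then $x_*\in U$.

(b) If $U\ne\emptyset$, then Step 2 does not reject, $Q\le44\beta$ on $\cP$, and every $u\in U$ has a point $u'\in\cP$ with $|u-u'|_p^2\le C/\omega$.
\end{lemma}
\begin{IEEEproof}
Condition on a run outside $B_1$. The summands of $\hat Q(u)$ are independent and have means $\ell_k(u)^2$. On $\Y$ they are bounded by $b^2D^2$, and their second moments sum to at most $25b^2D^4$. With $p_k^\pm=(p_k'\pm p_k'')/2$, each summand equals
$$\ip{p_k^+}{y^k-u}^2-\ip{p_k^-}{y^k-u}^2.$$
The square is $2bD$-Lipschitz on $[-bD,bD]$, and $\E\sum_k\|p_k^\pm\|_*^2\le25$. Let $\epsilon_k$ be independent random signs. Symmetrization, contraction and Lemma~\ref{mart}(c) give
$$\E\sup_{\Y}|\hat Q-Q|\le Cb\sum_\pm\E\sup_{u\in\Y}\Big|\sum_{k\in J}\epsilon_k\ip{p_k^\pm}{y^k-u}\Big|\le Cb.$$
By Talagrand's inequality, outside an event $B_3$,
\begin{equation}\label{unif}
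\sup_{\Y}|\hat Q-Q|\le C(b+b\sqrt L+b^2L)\le\beta,
\end{equation}
provided $C_1\ge60$ is large enough. In particular, $Q\le3\beta$ on $U$.

(a) Apply Lemma~\ref{mart}(a) with $v_k=y^k-x_*$, $\lambda=\sqrt L$ and $\alpha=L$. Outside an event $B_4$, it gives $Z(x_*)+Z_f\le109\sqrt L$. The numbers $\ell_k(x_*)$ lie in $[0,bD]$. If $f(\bar x)\ge f_*$, then (\ref{b1}) yields
$$Q(x_*)\le bD\sum_{k\in J}\ell_k(x_*)\le\frac{8+109\sqrt L}{2s^2\sqrt L}\le\beta.$$
By (\ref{unif}), $x_*\in U$.

(b) \emph{General variant.} Here $\cP\subset U$, so $Q\le3\beta$ on $\cP$. Let $\rho$ be the largest $|\cdot|_p$-distance from a point of $U$ to $\cP$. By construction, the $s$ chosen points are at least $\rho$ apart. With the run fixed, apply Sudakov's inequality and Lemma~\ref{mart}(c) to the process $\sum_{k\in J}\gamma_k\ip{p_k}{x^1-u}$, where the $\gamma_k$ are independent standard Gaussians. This gives $\rho\sqrt{\ln s}\le C$.

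\emph{Euclidean variant.} Let $A(v)=\sum_{k\in J}\ip{a_k}v^2$ and $\hat A(v)$ be the quadratic parts of $Q$ and $\hat Q$. Apply (\ref{unif}) at $x^1$ and $x^1\pm v$ with $\|v\|=2$, and take the second difference. By homogeneity, $|\hat A(v)-A(v)|\le\beta\|v\|^2/2$ for all $v$. Hence
$$\tfrac12\|v\|^2+A(v)/\beta\le W(v)\le\tfrac32\|v\|^2+A(v)/\beta.$$
So Step 2 does not reject, and $Q\le(\sqrt{3\beta}+\sqrt{24\beta})^2\le44\beta$ on $\cP$.

For $u\in U$ we have $A(u-u^0)\le12\beta$ and $\|u-u^0\|^2\le8$, so $W(u-u^0)\le24$. The eigenvalues in Step 2 sum to
$$\sum_{k\in J}\max_{W(v)\le1}\ip{p_k}v^2\le2\sum_k\|p_k\|_*^2\le24.$$
Thus each discarded eigenvalue is at most $24/s$. Let $v$ be the $W$-orthogonal projection of $u-u^0$ onto $F$. Then $u'=u^0+v\in\cP$ and $|u-u'|_p^2\le24^2/s$.
\end{IEEEproof}

Call a round \emph{successful} if $I\ne\emptyset$ and the test accepts.

\begin{lemma}\label{test}
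For suitable $C_2$ and $C_3$, a round is successful with probability at least $1/2$. Outside an event of probability at most $6e^{-L}$, a successful round with $f(\bar x)\ge f_*$ satisfies
\begin{equation}\label{sound}
T_I(f(\bar x)-f_*-\e/2)\le Z_f-\e T/4.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Finite differences.} Put $\Delta(y)=t^{-1}\sum_i[g(y+te_i)+g(y-te_i)-2g(y)]$. The function
$$v\mapsto t^{-1}[g(y+tv)-g(y)]-\ip{\nabla g(y)}v$$
is convex and non-negative, and its values at the points $\pm e_i$ sum to $\Delta(y)$. It is therefore at most $\Delta(y)$ on $\Y-\Y$. By maximality of the volume, the barycentric coordinates of points of $\cP$ lie in $[-1,1]$. Hence $|\tilde\ell_k-\ell_k|\le sh_k\Delta(y^k)$ on $\cP$.

For an $H'$-Lipschitz function of one variable, the integral over an interval of the second difference with step $t$ is at most $2H't^2$, since only two boundary pieces of length $t$ survive cancellation. Given the past, $y^k$ is uniform in a cube of side $2\tau r$. So its conditional mean of $\Delta$ is at most $nH't/(\tau r)$, and $\E\max_{k\le K}\Delta(y^k)\le K_0nH't/(\tau r)$. By Markov's inequality and the choice of $t$, we have $3sTK_0\max_k\Delta(y^k)\le1$ outside an event $B_5$. Then
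\begin{equation}\label{fd}
|\hat Z(u)-Z(u)-\mathrm{err}(\ell(u))|\le1\qquad(u\in\cP),
\end{equation}
where $\ell(u)=(\ell_k(u))_{k\in J}$ and, for $w\in\mathbb R^J$,
$$\mathrm{err}(w)=\frac{|J|}m\sum_{j=1}^mw_{k_j}-\sum_{k\in J}w_k.$$

\emph{Sampling error.} Condition on everything before the indices are drawn. Suppose that Step 3 is reached and that none of $B_1,B_3,B_4$ occurs. The functional $\mathrm{err}$ is linear and centered, and $\E\,\mathrm{err}(w)^2\le s\|w\|_2^2$. The vectors $\ell(u)$, $u\in\cP$, have squared length at most $44\beta$ and span a space of dimension at most $s$. Expanding in an orthonormal basis of this space gives
\begin{equation}\label{samp}
\E\sup_{u\in\cP}\mathrm{err}(\ell(u))^2\le44\beta s^2=44C_1.
\end{equation}
Let $u_*$ be a point of $\cP$ nearest to $x_*$ in $|\cdot|_p$. It does not depend on the indices. By Bernstein's inequality, outside an event $B_6$,
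\begin{equation}\label{bern}
|\mathrm{err}(\ell(u_*))|\le C(\sqrt{s\beta L}+sbDL)\le C\sqrt{L/s}.
\end{equation}

\emph{Probability of success.} Lemma~\ref{mart}(c) with $q_k=a_k-p_k$ and $A=48$ gives $\E\sup_{\Y}|Z|\le3D^2+96$. Take $C_2=1+4(3D^2+96+\sqrt{44C_1})$. By (\ref{samp}) and Markov's inequality, with probability at least $3/4-4e^{-L}>1/2$, none of $B_1,B_3,B_4,B_5$ occurs and
$$\sup_{\Y}|Z|+\sup_{u\in\cP}|\mathrm{err}(\ell(u))|\le C_2-1.$$
The second term is omitted if Step 3 is not reached. On this event the test accepts, by Lemma~\ref{screen}(b) and (\ref{fd}). Moreover, $I=\emptyset$ would give $\e T/2\le8+C_2$ by (\ref{b2}), which is false for large $C_3$.

\emph{Accuracy.} Suppose that none of $B_1,\dots,B_6$ occurs, the round is successful and $f(\bar x)\ge f_*$. If $J=\emptyset$, then $Z(x_*)=0$. Otherwise Lemma~\ref{screen} shows that $x_*\in U$, that Step 3 is reached, and that $|u_*-x_*|_p^2\le C/\omega$. Acceptance, (\ref{fd}) and (\ref{bern}) give $Z(u_*)\le C_2+1+C\sqrt{L/s}$. By (\ref{offset}), $Z(x_*)\le C\sqrt\Gamma$, where $C$ does not depend on $C_3$. For large $C_3$ we get $8+Z(x_*)\le\e T/4$, and (\ref{sound}) follows from (\ref{b2}).
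\end{IEEEproof}

We state the main result for an arbitrary $R$.

\begin{theorem}\label{main}
Algorithm~\ref{alg} stops almost surely, and its output satisfies
\begin{equation}\label{mean}
g(\bar x)\le\e,\qquad\E\,(f(\bar x)-f_*)_+\le\tfrac34\e+3HR\delta.
\end{equation}
If in addition $\|\nabla f(x,\xi)-\nabla f(x)\|_*\le\sigma$ almost surely for every $x$, then
\begin{equation}\label{prob}
\Prob\big(f(\bar x)-f_*>\e\big)\le\delta.
\end{equation}
In either case the total number $N$ of oracle calls, including those of the tests, satisfies
\begin{equation}\label{calls}
\E N\le C\Big[\frac{(\Gamma\,\E[M^2]+\sigma^2L)R^2}{\e^2}+\Lambda s^2\sqrt{L\Gamma}\Big],
\end{equation}
where $M^2$ is the mean square of the subgradient norms observed in the first run.
\end{theorem}
\begin{IEEEproof}
Let $R=1$. The rounds are independent and identically distributed, and by Lemma~\ref{test} there are at most two of them on average. A round makes at most $K+2|J|+ms\le4K+s$ calls. Wald's identity and (\ref{length}) give (\ref{calls}). Convexity gives $g(\bar x)\le\e/2$.

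The output has the law of $\bar x$ in one round conditioned on success. This conditioning at most doubles probabilities.

Fix $\theta>0$. Apply Lemma~\ref{mart}(a) with $v_k=y^k-x_*$ for $k\in I$ and $v_k=0$ otherwise, and with
$$\lambda=\min\{\theta T/36,\ s^2\sqrt L\},\qquad\alpha=\lambda\e T/4.$$
By (\ref{energy}), with probability at least $1-e^{-\alpha}$,
$$Z_f\le36\lambda T_I/T+\e T/4\le\theta T_I+\e T/4.$$
Since $C_3\ge60$ and $\Gamma\ge\max\{1,L/s\}$, we have $\alpha\ge\min\{8\theta/\e,L\}$. Together with (\ref{sound}), this shows that the output satisfies
$$\Prob\big(f(\bar x)-f_*>\e/2+\theta\big)\le14e^{-L}+2e^{-8\theta/\e}=\delta+2e^{-8\theta/\e}.$$
As $f(\bar x)-f_*\le3H$, integration over $\theta\in(0,3H)$ proves (\ref{mean}).

Under the additional assumption, the increments of $Z_f$ are bounded by the predictable numbers $3\sigma h_k$, $k\in I$. By (\ref{energy}), their squares sum to at most $108\Gamma/L$. The Azuma--Hoeffding inequality gives $\Prob(Z_f>15\sqrt\Gamma)\le e^{-L}$. Since $15\sqrt\Gamma\le\e T/4$, (\ref{sound}) implies (\ref{prob}).
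\end{IEEEproof}

\begin{corollary}\label{cor}
(a) In any norm, the general variant with $s=\lceil\Lambda^{1/5}\rceil+1$ has
$$\E N\le C\Big(1+\frac{\ln(1/\delta)}{\ln\Lambda}\Big)\Big(\frac{\E[M^2]R^2}{\e^2}+\Lambda^{3/2}\Big)+C\frac{\sigma^2R^2}{\e^2}\ln\frac1\delta .$$

(b) With this $s$ and the inputs $\sigma=0$, $\delta=1/(12\Lambda)$, the output satisfies (\ref{goal}) whatever the noise in the objective, and
$$\E N\le C\Big(\frac{\E[M^2]R^2}{\e^2}+\Lambda^{3/2}\Big).$$

(c) The Euclidean variant with $s=\lceil L\rceil$ has
$$\E N\le C\Big(\frac{\E[M^2]R^2}{\e^2}+\frac{\sigma^2R^2}{\e^2}\ln\frac1\delta+\Lambda\ln^{5/2}\frac1\delta\Big).$$
For $\sigma=0$ this is $O(\Lambda^2+\ln^5(1/\delta))$.
\end{corollary}
\begin{IEEEproof}
We have $L\le5\ln(1/\delta)$. In (a), $\omega\ge\frac15\ln\Lambda$ and $L\le\Gamma\omega$, so $s^2\sqrt{L\Gamma}\le\Gamma s^2\sqrt{\ln s}\le C\Gamma\sqrt\Lambda$. Part (b) follows from (a) and (\ref{mean}). In (c), use $\Gamma\le2$, $M\le H$ and $2\Lambda L^{5/2}\le\Lambda^2+L^5$.
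\end{IEEEproof}

The factor $\ln(1/\delta)/\ln\Lambda$ in (a) cannot be reduced. In particular, (c) does not extend to all norms.

\begin{theorem}\label{lower}
Let $\e$ be small enough, $e^{-1/\e}\le\delta\le\e$ and $n=\lceil\e^{-12}\rceil$. Let $\X$ be the unit simplex with coordinates $x_0,\dots,x_n$, equipped with the $\ell_1$ norm and the entropy. Put $R^2=\ln(n+1)$, $H=2$ and $f(x)=x_0$, with exact gradients. Suppose that a randomized method, for every feasible linear constraint and every oracle as in Section~II, returns $\bar x\in\X$ with $f(\bar x)-f_*\le\e$ and $g(\bar x)\le\e$ with probability at least $1-\delta$. Then on one of these problems
$$\E N\ge c\,\Lambda^2\,\frac{\ln(1/\delta)}{\ln\Lambda}.$$
\end{theorem}
\begin{IEEEproof}
Put $m=\lfloor\ln(1/\delta)/(100\e^2)\rfloor\le\e^{-3}$. Since $\Lambda^2/\ln\Lambda\le C/\e^2$, it suffices to rule out that $\E N\le m/4$ on all the problems. Assume that it does hold. Below, $o(1)$ refers to $\e\to0$.

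Let $c^0=(0,3\e,\dots,3\e)$. For $j\ge1$, obtain $c^j$ from $c^0$ by changing coordinate $j$ to $-\e$. Put $\kappa=\e^4$, and call $w=(0,w_1,\dots,w_n)$ admissible if $\|w\|_\infty\le\kappa$. For admissible $w$, problem $(j,w)$ has
$$g(x)=\ip{c^j+w}x,\qquad\nabla g(x,\xi)=\eta+\chi w/\kappa.$$
Here $\eta$ has independent $\pm1$ coordinates and mean $c^j$, and $\chi$ is an independent Bernoulli variable with mean $\kappa$. This oracle is unbiased and bounded by $2$.

Let $\mathcal A=\{N\le m,\ \bar x_0\ge1/2\}$. In problem $(0,w)$, the inequality $g(x)\le\e$ forces $x_0\ge1/2$, so $\Prob(\mathcal A)\ge3/4-\delta$. In problem $(j,w)$ with $j\ge1$, vertex $j$ is feasible and $f_*=0$, so $\Prob(\mathcal A)\le\delta$.

Define auxiliary experiments $P_{ij}$ as follows. Draw $w_1,\dots,w_n$ independently from $\mathcal N(0,\e^{10})$. Answer with the values $\ip{c^i+w}x$ and with vectors $\eta$ of mean $c^j$. Allow at most $m$ calls. The vector $w$ is admissible with probability $1-o(1)$, and $m\kappa\le\e$. Hence $P_{00}(\mathcal A)\ge3/4-o(1)$.

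In $P_{00}$ and $P_{j0}$, the vectors $\eta$ have the same law and are independent of $w$. The values are adaptive linear measurements of an isotropic Gaussian vector in $\mathbb R^n$, whose mean differs by $4\e$ in coordinate $j$. Orthonormalize the measured directions successively into at most $m$ vectors $q_l$. Given the past, the measurement along $q_l$ is Gaussian with variance $\e^{10}$, and its two means differ by $4\e q_{l,j}$. By the chain rule, the Kullback--Leibler divergence between the laws of the transcripts is $8\e^{-8}\,\E_{00}\sum_lq_{l,j}^2$. These divergences sum over $j$ to at most $8\e^{-8}m$, so one of them is at most $8\e$. For this $j$, Pinsker's inequality gives
$$P_{j0}(\mathcal A')\ge1/2,\qquad\mathcal A'=\mathcal A\cap\{w\text{ is admissible}\}.$$

The experiments $P_{j0}$ and $P_{jj}$ differ only in the mean of one sign per call. The divergence between their joint laws of $w$ and the transcript is at most $m(4\e)^2/(1-\e^2)\le17m\e^2$. By data processing,
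$$\tfrac12\ln\big(1/P_{jj}(\mathcal A')\big)-\ln2\le17m\e^2.$$
Finally, the true oracle of problem $(j,w)$ agrees with that of $P_{jj}$ when the first $m$ variables $\chi$ vanish. Averaging over admissible $w$ gives
$$\delta\ge(1-\kappa)^mP_{jj}(\mathcal A')\ge\tfrac18e^{-34m\e^2}\ge\tfrac18\delta^{0.34}.$$
This is false for small $\e$, because $\delta\le\e$.
\end{IEEEproof}

\section{Remarks}

\textbf{Remark 1}. The method of \cite{B17} stops as soon as $\frac{2R}k(\sum_{i\le k}M_i^2)^{1/2}\le\e$. Take $\X=[-1,1]$, $d(x)=x^2/2$, $R=\sqrt2$, $g\equiv-1$, $f(x)=x$ and $\e<1/2$. Let the stochastic derivative of $f$ be $\e/4$ or $2-\e/4$ with equal probabilities. With probability $1/2$ the method stops after one step and returns $0$. Its expected error is thus at least $1/2$, and (\ref{goal}) fails.

No method can avoid a dependence on $H$. On the same interval let $f_\pm(x)=\pm4\e x$, with stochastic derivative $\pm H$ with probability $q=4\e/H\le1$ and $0$ otherwise. At any point the errors for $f_+$ and $f_-$ sum to $8\e$. Let $N$ be the number of calls that a method satisfying (\ref{goal}) makes when all returned derivatives vanish. Then $2\e\ge8\e\,\E(1-q)^N\ge8\e(1-q\E N)$. So $\E N\ge3H/(16\e)$ for $f\equiv0$, although $M=0$ there. An additive term of order $\Lambda$ is therefore necessary. The exponent $3/2$ in Corollary~\ref{cor} can be replaced by any fixed number above $1$, by taking for $s$ a smaller power of $\Lambda$.

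\textbf{Remark 2}. Early stopping is not the only obstacle. Consider ordinary switching with threshold $\e$, stepsize $a\e$ and $N=\lceil A/\e^2\rceil$ steps, for any fixed $a,A>0$. Take the Euclidean setup on $[0,1]^2$, the starting point $(1,1)$, and
$$f(x)=x_1,\qquad g(x)=2\e(x_2-x_1),\qquad\nabla g(x,\xi)=(-2\e,\xi),$$
where $\xi=\pm1$ has mean $2\e$. The gradient of $f$ is exact, and $f_*=0$.

Only non-productive steps change $x_2$. Let $\xi_1,\xi_2,\dots$ be the signs used in them. By Donsker's theorem, the probability that $|a\e\sum_{i\le k}\xi_i|\le1/8$ for all $k\le N$ has a positive limit as $\e\to0$. On this event $x_2\ge3/4$ throughout, so every productive point has $x_1\ge1/4$. The expected error of the averaged output therefore does not even tend to zero. The test serves to discard runs of this kind.

\textbf{Remark 3}. Suppose that the oracle also returns exact values of $f$. Apply Algorithm~\ref{alg} with accuracy $\e/2$ to
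$$H\rho\to\min_{x\in\X,\ |\rho|\le2R}\qquad\text{s.t.}\quad\max\{f(x)-f(x^1)-H\rho,\ g(x)\}\le0,$$
with the norm $(\|x\|^2+\rho^2)^{1/2}$ and the function $d(x)+\rho^2/2$. The exact values identify an active piece of the maximum, so an unbiased subgradient is available. The new objective is noiseless, and we may take $\sigma=0$. In a Euclidean norm, problem (\ref{problem}) is thus solved to accuracy $\e$ with probability $1-\delta$ in $O(\Lambda^2+\ln^5(1/\delta))$ calls on average, although both subgradients are noisy. Even without a constraint, this improves on the $O(\Lambda^2\ln(1/\delta))$ calls spent in selecting the best of independent runs \cite{DGL}.

\textbf{Remark 4}. Our estimates count oracle calls on average. The test stores the run and optimizes over the set $U$, which need not be convex, and we claim no bound on its arithmetic cost. It relies on exact values of $g$ through finite differences with a very small step. The absolute constants are large, and we do not know the best power of $\ln(1/\delta)$ in Corollary~\ref{cor}(c).

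\section{Conclusion}

Exact constraint values can be used to verify a run of stochastic MD, in addition to choosing its steps. With verification, an adaptive method reaches expected error $\e$ and sure $\e$-feasibility in $O(\e^{-2})$ calls on average, with a leading constant governed by the observed subgradients. The factor $\ln(1/\delta)$ previously paid for constraint noise falls to $1+\ln(1/\delta)/\ln\Lambda$ in general norms, where Theorem~\ref{lower} shows it to be sharp. In Euclidean norms it is replaced by an additive polylogarithmic term.

\end{document}
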